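# A Short Proof of Safety for Robust Adaptive Control Barrier Functions, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem on robust adaptive control barrier functions, due to Lopez, Slotine, and How, is corrected and given a proof that uses one derivative and no invariance or comparison theorem. If the parameter error respects its bound and the barrier condition is enforced outside the tightened set, then a system that starts in the tightened set never leaves the original safe set. The printed theorem also asserts that each of these sets is forward invariant by itself. A scalar example shows that neither need be, and that the corrected guarantee is sharp. The same proof covers time-varying error bounds and, for parameter-independent barriers, projected adaptation laws.

## I. Introduction

A control barrier function (CBF) turns a state constraint into a pointwise condition on the input [2]. That condition is evaluated on a model, so an unknown parameter can invalidate it. Taylor and Ames [3], following the adaptive control Lyapunov functions of [4], restored safety by updating a parameter estimate online. Their analysis uses a *composite function*, the barrier minus a quadratic in the estimation error, which is never allowed to decrease. Lopez, Slotine, and How [1] introduced robust adaptive CBFs (RaCBFs), which allow it to decrease inside a *tightened set*. Their safety theorem [1, Theorem 2] is the subject of this work.

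The proof in [1] has three stages. It differentiates the composite function $h$ by adding and subtracting terms, converts the result into the inequality $\dot h\ge-\alpha(h)$, and relies on the CBF invariance theorem to conclude $h\ge0$. That theorem is usually derived from Nagumo's theorem or a comparison lemma; see [7]. The later extensions in [5], [6] take the same route. These two papers also restate the result more narrowly: [5] keeps only the conclusion about the original safe set, and [6], for matched uncertainty, takes $\{h\ge0\}$ as the invariant set.

This work makes two contributions. The first is a simpler proof. The first stage becomes one line and the other two are replaced by an observation: *inside the tightened set $h$ is nonnegative, and outside it $h$ cannot decrease.* Under the error bound and barrier condition used in [1], this proves the invariance of $\{h\ge0\}$ for general uncertainties and parameter-dependent barriers. The second is a counterexample to the stronger wording printed in [1]. **Read literally, that theorem is false**, so what is proved here is its corrected form.

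The composite function is taken from [3], and the corrected conclusion is the one stated in [6] for the matched case. Integrating from the last visit to a set is a classical device. It is used for barrier functions in [8, Theorem 1], and [7, Theorem 2] also shows that a sign condition can suffice for invariance. Here the device is applied to the tightened set, which is *not* invariant, and this makes the inequality $\dot h\ge-\alpha(h)$ unnecessary.

## II. Problem Formulation & Preliminaries

The plant is

$$
\dot x=f(x)-\Delta(x)^\top\theta+B(x)u, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathcal U\subseteq\mathbb R^m$, and $\theta\in\Theta\subset\mathbb R^p$ is constant and unknown. Let $\hat\theta$ be an estimate of $\theta$ and let $\tilde\theta=\hat\theta-\theta$. Fix a symmetric positive definite gain $\Gamma$ and a vector $\tilde\vartheta$ representing the largest parameter error. Write

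$$
V=\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta,\qquad c=\tfrac12\tilde\vartheta^\top\Gamma^{-1}\tilde\vartheta .
$$

A continuously differentiable function $h_r(x,\hat\theta)$ defines the safe set and the tightened set

$$
\mathcal C_{\hat\theta}=\{x: h_r(x,\hat\theta)\ge0\},\qquad 
\mathcal C^r_{\hat\theta}=\{x: h_r(x,\hat\theta)\ge c\}.
$$

The estimate follows the adaptation law

$$
\dot{\hat\theta}=\Gamma\Delta(x)\Big(\frac{\partial h_r}{\partial x}(x,\hat\theta)\Big)^{\!\top}. \tag{2}
$$

A *solution* is a locally absolutely continuous pair $(x,\hat\theta)$ that satisfies (1) and (2) almost everywhere on an interval $I=[t_0,T)$. This includes the solutions generated by any locally Lipschitz controller. Along a solution, $h_r(t)$ abbreviates $h_r(x(t),\hat\theta(t))$, and likewise for other functions.

## III. Adaptive Safety

### A. Background

Let $\alpha:\mathbb R\to\mathbb R$ be an extended class $\mathcal K_\infty$ function, so that it is continuous, strictly increasing, and zero at zero. Let $\Lambda=\hat\theta-\Gamma(\partial h_r/\partial\hat\theta)^\top$.

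**Definition 1 ([1]).** An input $u$ satisfies the *RaCBF condition* at $(x,\hat\theta)$ if

$$
\frac{\partial h_r}{\partial x}\big[f-\Delta^\top\Lambda+Bu\big]\ \ge\ -\alpha(h_r-c). \tag{3}
$$

An RaCBF is a function $h_r$ for which this condition can be met. The adaptation gain in [1] is chosen to satisfy

$$
\lambda_{\min}(\Gamma)\ \ge\ \frac{\|\tilde\vartheta\|^2}{2h_r(x_r,\theta_r)}, \tag{4}
$$

where the designer selects a reference point with $h_r(x_r,\theta_r)>0$.

**Assumption 1.** Along the solution, $V(t)\le c$ for all $t\in I$.

This is the form in which the proof in [1] uses its error bound. It follows from the componentwise bound $|\tilde\theta|\le\tilde\vartheta$ when $\Gamma$ is diagonal. For general $\Gamma$, it follows from $\|\tilde\theta\|\le\|\tilde\vartheta\|$ and (4) with the choice $h_r(x_r,\theta_r)=c$ made in [1, Section III-C], since then $V\le\|\tilde\vartheta\|^2/(2\lambda_{\min}(\Gamma))\le c$. Here, as in [1], the bound is a hypothesis and is not enforced by (2).

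Theorem 2 of [1] asserts that (2)–(4) make $\mathcal C^r_{\hat\theta}$ safe and also make $\mathcal C_{\hat\theta}$ safe, where *safe* is defined as forward invariant. The last step of its proof passes from $h_r\ge V$ to $h_r\ge c$. This does not follow from $V\le c$, and Section IV shows that the step cannot be repaired.

### B. Robust aCBFs

The correct statement has the actual error $\tilde\theta$ in place of its bound $\tilde\vartheta$ in the conclusion.

**Theorem 1.** *Consider a solution of (1), (2) that satisfies Assumption 1. Suppose (3) holds at almost every time at which $x\notin\mathcal C^r_{\hat\theta}$. If $h_r(t_0)\ge V(t_0)$, then*

$$
h_r(t)\ \ge\ V(t)\ \ge\ 0\qquad\text{for all }t\in I, \tag{5}
$$

*so $x(t)\in\mathcal C_{\hat\theta(t)}$ on $I$. The initial condition is met whenever $x(t_0)\in\mathcal C^r_{\hat\theta(t_0)}$. In particular, it is met whenever (4) holds and $h_r(t_0)\ge h_r(x_r,\theta_r)$.*

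The proof is in the Appendix. It needs no uniqueness of solutions and no condition on the gradient of $h_r$ at the boundary. The only property of $\alpha$ it uses is $\alpha(r)\le0$ for $r<0$.

**Remark 1.** If $c>0$ and the solution starts in the tightened set, then (3) is needed only where $0<h_r<c$, and $h_r$ stays strictly positive. The theorem thus also covers controllers for which (3) is known only on $\mathcal C_{\hat\theta}$.

A designer who does need the state to stay in the tightened set can double the margin.

**Corollary 1.** *Consider a solution of (1), (2) that satisfies Assumption 1 and $h_r(t_0)\ge2c$. If (3) holds with right-hand side $-\alpha(h_r-2c)$ whenever $h_r<2c$, then $x(t)\in\mathcal C^r_{\hat\theta(t)}$ on $I$.*

*Proof.* Apply Theorem 1 to $h_r-c$, which has the same derivatives as $h_r$. ∎

### C. RaCBFs with Set Membership Identification

In [1], the error bound is reduced online by set membership identification, and a projection may be used to confine the estimate. The proof of Theorem 1 accommodates both. As before, $\hat\theta$ is locally absolutely continuous.

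**Theorem 2.** *Conclusion (5) of Theorem 1 remains valid under either or both of the following changes.*

1. *In Assumption 1, in (3), and in $\mathcal C^r_{\hat\theta}$, the constant $c$ is replaced by an arbitrary function $c(t)$.*
2. *The barrier $h_r$ does not depend on $\hat\theta$, and a term $-\Gamma\nu(t)$ with $\tilde\theta^\top\nu\ge0$ is added to the right-hand side of (2).*

Part 1 gives the correspondingly corrected safety claim of [1, Theorem 3], without requiring the bound to be monotone or differentiable. Part 2 covers the projection of [1, Remark 1] for parameter-independent barriers. In that case $\nu$ is zero or an outward normal at $\hat\theta$ to a convex set containing $\theta$, so $\tilde\theta^\top\nu\ge0$.

## IV. Illustrative Example

Take the scalar system $\dot x=-\theta+u$ with $\Theta=[0,1]$, $\mathcal U=\mathbb R$, and $\Gamma=\tilde\vartheta=1$, so that $c=\tfrac12$. Let

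$$
h_r(x,\hat\theta)=\tfrac12-\hat\theta x .
$$

The adaptation law (2) reads $\dot{\hat\theta}=-\hat\theta$. Every estimate that starts in $\Theta$ stays there, so Assumption 1 holds for every input and every $\theta\in\Theta$. The gain condition (4) holds with $(x_r,\theta_r)=(0,1)$.

For $k\in(0,1]$, choose $\alpha(r)=kr$ and the linear controller

$$
u=\hat\theta+(1-k)x .
$$

Since $\Lambda=\hat\theta+x$, both sides of (3) equal $k\hat\theta x$ at every point. All hypotheses of [1, Theorem 2] are therefore met.

Now let $\theta=0$, $\hat\theta(0)=1$, and $x(0)=x_0$. Then $\hat\theta=e^{-t}$, and $y=\hat\theta x$ satisfies $\dot y=-ky+e^{-2t}$. Hence

$$
h_r(t)=\frac12-x_0e^{-kt}-\frac{e^{-kt}-e^{-2t}}{2-k}. \tag{6}
$$

**1) The tightened set is not forward invariant.** For $x_0=0$, (6) gives $h_r(0)=c$ and $h_r(t)<c$ for all $t>0$.

**2) The original set is not forward invariant.** For $x_0=\tfrac12$ and $k=1$, (6) becomes $h_r(t)=\tfrac12(1-e^{-t})(1-2e^{-t})$. This is zero at $t=0$ and negative for $0<t<\ln2$. An initial margin is therefore necessary.

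**3) The bound (5) is sharp.** For $x_0=0$ and each fixed $t$, letting $k\to0$ in (6) gives $h_r(t)\to\tfrac12e^{-2t}=V(t)$. Since $V(t)\to0$, no fixed positive fraction of the margin $c$ can be guaranteed to survive.

**4) Enforcing (3) only on the tightened set is insufficient.** Take $\alpha(r)=r$ and $u=\hat\theta+2\max(0,x)$. If $x\in\mathcal C^r_{\hat\theta}$ and $\hat\theta\in\Theta$, then either $x\le0$ and this is the controller above with $k=1$, or $\hat\theta=0$ and both sides of (3) vanish. So (3) holds on the tightened set. Yet $x_0=0$ gives $x(t)=(e^{2t}-e^{-t})/3$, and $h_r(t)\to-\infty$.

## V. Conclusion

Under a valid error bound, the RaCBF condition keeps every solution that starts in the tightened set inside the original safe set. The proof only requires following the composite function from the last visit to the tightened set. The gap between the two sets is a reserve that adaptation may use up almost entirely, which is why the tightened set need not be invariant.

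## Appendix

**Proof of Theorem 1.** Let $h=h_r-V$. By the definition of $\Lambda$, $\partial h/\partial\hat\theta=(\theta-\Lambda)^\top\Gamma^{-1}$. So (2) and (1) give, almost everywhere,

$$
\dot h=\frac{\partial h_r}{\partial x}\big[\dot x+\Delta^\top(\theta-\Lambda)\big]
=\frac{\partial h_r}{\partial x}\big[f-\Delta^\top\Lambda+Bu\big]. \tag{7}
$$

Fix $t\in I$, and let $s$ be the supremum of $t_0$ and the times in $[t_0,t]$ at which $h_r\ge c$. We have $h\ge0$ at $t_0$ by hypothesis and at the other times because $V\le c$, so $h(s)\ge0$ by continuity. On $(s,t)$ we have $h_r<c$, so (7) and (3) give $\dot h\ge-\alpha(h_r-c)\ge0$ almost everywhere. Thus $h(t)\ge h(s)\ge0$, which is (5).

The claims about the initial condition follow from $V(t_0)\le c$ and, under (4), from $c\le\|\tilde\vartheta\|^2/(2\lambda_{\min}(\Gamma))\le h_r(x_r,\theta_r)$. ∎

**Proof of Remark 1.** Suppose $h_r$ has a first zero $t$, and define $s$ as above. Then $h_r(s)\ge c>0$, so $s<t$ and $0<h_r<c$ on $(s,t)$. There $\dot h\ge-\alpha(h_r-c)>0$ almost everywhere. Hence $h_r(t)\ge h(t)>h(s)\ge0$, a contradiction. ∎

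**Proof of Theorem 2.** The function $h$ does not involve $c$, and the proof of (5) compares $c$ with $V$ and $h_r$ only at equal times. It therefore applies verbatim to $c(t)$. In part 2, $\partial h/\partial\hat\theta=-\tilde\theta^\top\Gamma^{-1}$, so the new term adds $\tilde\theta^\top\nu\ge0$ to (7). The rest of the proof is unchanged. ∎
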